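\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\KK}{\mathbb K}
\newcommand{\ii}{\mathrm i}
\newcommand{\td}{\operatorname{trdeg}}

\title{\bf When Can Biased Layers Cancel?\\ Model Averaging in Dense Logistic Latent Space Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model averaging can turn biased auxiliary layers into an accurate predictor of a target network: with Gaussian edges, two opposite biases cancel exactly. We ask when this can happen with binary edges. The target is a dense logistic latent space network with i.i.d.\ node parameters, and the weights are convex. For a fixed number of candidates of bounded rank, we prove a dichotomy. If the $2\times2$ log odds ratios of the target vanish with positive probability, there are two layers with constant bias that cancel exactly. Otherwise, outside an arbitrarily small fraction of pairs, the error of every average is at least a constant times the weighted squared bias of its components, whatever their latent positions. The bound holds in root mean square, with no pairs removed, when the node parameters have a compactly supported density, the connection matrix is invertible, and the candidates are bounded and of no larger dimension than the target. In that case $n^{-1/4}$ is the largest order of bias that can be averaged down to $n^{-1/2}$. Finally, in a class of layers depending affinely on the degree parameters of a bounded target, the least number of layers that can reduce a constant bias to $n^{-1/2}$ is of order $\log n$.
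\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

When several networks are recorded on the same nodes, models fitted to some of them can help predict links in another. Qiu and Zhang (2025) proposed a simple way to do this. Their Transfer-MA procedure fits several models to each layer and combines the predictions, with convex weights chosen by cross-validation on the target layer.

They call a candidate \emph{informative} if its bias for the target is at most of the order of the estimation error. Their theory also allows non-informative candidates to have an informative average. Their Theorem 1 assumes that no such average exists, and their Theorem 2 assumes that one does. The second case is attractive, since it promises accurate transfer from layers that are all individually wrong.

The example they give for this case has Gaussian edges: the target has parameter matrix $\Theta$, and two auxiliary layers have $\Theta+5$ and $\Theta-5$. Their applications have binary edges, for which the average is taken after the logistic link has been applied. This leads to our question.
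\begin{quote}
\emph{Can biased logistic latent space layers average to a logistic latent space target? If so, how large may the biases be, and how many layers are needed?}
\end{quote}

\subsection{Literature Review and Challenges}

Latent space models go back to Hoff et al.\ (2002). We use the inner product form studied by Ma et al.\ (2020) and, for multilayer data, by Zhang et al.\ (2020). Li and Le (2024) proved oracle guarantees for mixing network estimators, and Hu and Zhang (2023) studied transfer by model averaging in regression. Such results compare the fitted average with the best available candidate or average. We study how good the best average can be.

The closest mathematical results concern mixtures. Chen (1995) and Nguyen (2013) proved quadratic inverse bounds for overfitted finite mixtures under second-order identifiability, and Do et al.\ (2025) developed such bounds for mixtures of regressions. We borrow their device of normalizing a Taylor expansion and passing to a limit. Uniqueness for finite sums of sigmoids is due to Sussmann (1992), and the use of complex poles for this purpose appears in Albertini et al.\ (1993) and Fefferman (1994). Recently, Li et al.\ (2026) gave conditions under which a finite mixture of logistic regressions is identifiable among all mixing measures on a bounded set. In these regression problems, all components use the same observed covariates.

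Components with their own node parameters arise in ranking. Zhang et al.\ (2022) proved generic identifiability for mixtures of two Bradley--Terry models. Their proof uses the fact that the equations are polynomial in the item scores. Moreover, a statement about generic mixtures does not cover a truth with only one component, which is our case.

Our problem has two further difficulties. Each auxiliary layer has its own latent positions, which may be arbitrary functions of the whole target. Thus the components share no covariate and have no regularity. In addition, the number of free parameters grows with $n$, while the inequalities we need must have constants independent of $n$. We handle both with the transcendence theorem of Ax (1971), in the form given by Kirby (2010). It allows us to turn cancellation at many pairs into an identity between functions of one variable.

\subsection{Our Contributions and Overview}

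Throughout, the target is dense with i.i.d.\ node parameters, and the weights are convex. (1) We characterize the targets at which a fixed number of bounded-rank layers with constant bias can cancel. They are those whose $2\times2$ log odds ratios have an atom at zero. For every other target we prove a quadratic inverse bound on nearly all pairs, uniformly over the candidates. (2) For nondegenerate targets with a compactly supported density, and bounded candidates of no larger dimension, we prove the bound with no pairs removed and show that its exponent is sharp. (3) For consistent fits and pairs missing completely at random, we deduce bounds on the Transfer-MA weights without the separation hypothesis of Qiu and Zhang (2025). (4) Within a class of affinely related layers, we show that the least number needed to reduce a constant bias to $n^{-1/2}$ is of order $\log n$.

Section~\ref{methods} sets up the problem, and Section~\ref{theory} states the results. Section~\ref{examples} illustrates the assumptions, and Section~\ref{discussion} lists what remains open. All proofs are in the supplementary material that follows.

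\section{Methods}\label{methods}

Let $\sigma(t)=1/(1+e^{-t})$, applied entrywise to matrices. The target is an undirected network with edge probabilities $P=\sigma(\Theta)$, where
\begin{equation}\label{model}
\Theta_{ij}=\alpha_i+\alpha_j+U_i^\top\Lambda U_j,\qquad i,j\in[n].
\end{equation}
The vectors $x_i=(\alpha_i,U_i)\in\R^{1+d}$ are i.i.d.\ with law $\mu$. Neither $\mu$ nor the symmetric matrix $\Lambda$ depends on $n$. Given $\Theta$, the edges $A_{ij}$, $i<j$, are independent. Diagonal entries are part of every parameter matrix, although there are no self-loops. A matrix of the form \eqref{model} has rank at most $d+2$.

A candidate is a layer together with a tuning parameter. We index the candidates by $r\in[N]$. Candidate $r$ produces a prediction $\widehat P_r$, which estimates $P_r=\sigma(\Theta_r)$ for a symmetric pseudo-true matrix $\Theta_r$. Let $\mathcal W=\{w\in[0,1]^N:\sum_rw_r=1\}$. Transfer-MA splits the observed target pairs into folds $\mathcal G_1,\dots,\mathcal G_K$ and chooses
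\[
\widehat w\in\arg\min_{w\in\mathcal W}\sum_{k=1}^K\sum_{(i,j)\in\mathcal G_k}\Big(A_{ij}-\sum_rw_r\widehat P^{(-k)}_{r,ij}\Big)^2 .
\]
For a target candidate, $\widehat P_r^{(-k)}$ is fitted without fold $k$. For an auxiliary candidate, it equals $\widehat P_r$. The output is $\widehat P=\sum_r\widehat w_r\widehat P_r$.

Write $\langle V\rangle$ for the average of $V_{ij}$ over $i\ne j$. Define
\[
D_{ij}=\sum_rw_r(P_{r,ij}-P_{ij}),\qquad S_{ij}=\sum_rw_r(P_{r,ij}-P_{ij})^2 .
\]
The bias of candidate $r$ and the bias of the average are
\[
\Delta_r=\big\langle (P_r-P)^2\big\rangle^{1/2},\qquad h(w)=\langle D^2\rangle^{1/2},
\]
where squares are entrywise. Thus $\langle S\rangle=\sum_rw_r\Delta_r^2$. If $\psi_n$ is the order of the mean squared estimation error, a candidate is informative when $\Delta_r\lesssim\psi_n^{1/2}$, and an average is informative when $h(w)\lesssim\psi_n^{1/2}$. The usual benchmark for model \eqref{model} is $\psi_n=1/n$.

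\section{Theoretical Results}\label{theory}

We use $\|\cdot\|$ for Euclidean and Frobenius norms. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the quantities held fixed in the statement. ``With high probability'' means with probability tending to one as $n\to\infty$.

\subsection{Theoretical Properties with a Fixed Number of Candidates}

We consider two conditions on the target.
\begin{itemize}
\item[(C1)] $\PP\{(U_1-U_2)^\top\Lambda(U_3-U_4)=0\}=0$.
\item[(C2)] $d\ge1$, $\Lambda$ is invertible, and $\mu$ has a Lebesgue density and compact support.
\end{itemize}

\begin{rem}
The quantity in (C1) is the log odds ratio $\Theta_{13}-\Theta_{14}-\Theta_{23}+\Theta_{24}$. The condition holds if $\Lambda\neq0$ and the law of $U_1$ gives no mass to affine hyperplanes. In particular, (C2) implies (C1). The proof of Theorem~\ref{t1}(ii) shows that when (C1) fails, $\Theta_{ij}$ is a row effect plus a column effect on a block of linear size.
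\end{rem}

\begin{thm}\label{t1}
\emph{(i)} Assume (C1), and fix $N$, $q$ and $\varepsilon>0$. There is $c>0$ such that, with high probability, the following holds for all symmetric $\Theta_1,\dots,\Theta_N$ of rank at most $q$ and all $w\in\mathcal W$:
\begin{equation}\label{pointwise}
|D_{ij}|\ge c\,S_{ij}\quad\text{for all but a fraction $\varepsilon$ of the pairs $i<j$.}
\end{equation}
Consequently $\sum_rw_r\Delta_r^2\le\varepsilon+h(w)/c$. Moreover, almost surely, every such choice has at most $Cn$ pairs with $D_{ij}=0<S_{ij}$, where $C=C(N,q,d)$.

\emph{(ii)} If (C1) fails, there is $c>0$ such that, with high probability, there are two layers of the form \eqref{model}, of latent dimension at most $d+4$, with
\[
\Delta_1=\Delta_2\ge c\qquad\text{and}\qquad \tfrac12(P_1+P_2)=P .
\]
\end{thm}

\begin{rem}
In part (i), the candidates may be unbounded and may be chosen after seeing the target. The two parts show that (C1) is necessary and sufficient for the following property: whenever an average of a fixed number of bounded-rank candidates has vanishing bias, so does one of the candidates.
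\end{rem}

When the candidates have no spare dimensions, the exceptional pairs can be dispensed with.

\begin{thm}\label{t2}
Assume (C2), and fix $N$ and $B$. There is $C>0$ such that, with high probability,
\begin{equation}\label{quadratic}
\sum_rw_r\Delta_r^2\le C\,h(w)
\end{equation}
for all $w\in\mathcal W$ and all symmetric $\Theta_1,\dots,\Theta_N$ with rank at most $d+2$ and entries in $[-B,B]$. The exponent is sharp: for $0<t\le1$, the two layers with entries $\Theta_{ij}\pm t$ have $\Delta_1\asymp\Delta_2\asymp t$ and $h(\frac12,\frac12)\lesssim t^2$.
\end{thm}

\begin{rem}
In this setting, averaging can at best square the bias. An informative average of candidates with biases of order $\Delta$ is possible if and only if $\Delta\lesssim\psi_n^{1/4}$, that is, $\Delta\lesssim n^{-1/4}$ at the benchmark rate. Hence the case treated in Theorem 2 of Qiu and Zhang (2025) requires a non-informative candidate with bias $O(\psi_n^{1/4})$. If all non-informative candidates have biases of larger order, the separation assumed in their Theorem 1 is automatic.
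\end{rem}

To pass to the estimated weights, we add a sampling condition and a convergence condition of the kind they assume.
\begin{itemize}
\item[(C3)] $N$ and $K$ are fixed. Given $\Theta,\Theta_1,\dots,\Theta_N$, the target edges, the target's observation pattern with its folds, and the auxiliary data are mutually independent, and target pairs are observed independently with a fixed probability $\pi_0>0$. Each of $\widehat P_r$ and $\widehat P_r^{(-k)}$ has mean squared distance $O_P(\psi_n)$ from $P_r$, where $1/n\le\psi_n\to0$.
\end{itemize}

\begin{thm}\label{t3}
\emph{(i)} Assume (C1) and (C3), and let the $\Theta_r$ have bounded rank. Then $\langle(\widehat P-P)^2\rangle\to0$ in probability if and only if $\min_r\Delta_r\to0$ in probability. In that case $\sum_r\widehat w_r\Delta_r^2\to0$ in probability.

\emph{(ii)} Assume (C2) and (C3), and let the $\Theta_r$ have rank at most $d+2$ and uniformly bounded entries. If $\min_wh(w)=O_P(\psi_n^{1/2})$, then
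\[
\sum_r\widehat w_r\Delta_r^2=O_P(\psi_n^{1/2}).
\]
\end{thm}

\begin{rem}
The last hypothesis holds as soon as one candidate is informative. Part (ii) then bounds each weight in terms of that candidate's own bias. A layer with constant bias receives weight $O_P(\psi_n^{1/2})$ even if other layers are nearly informative or cancel one another.
\end{rem}

\subsection{Theoretical Properties with a Growing Number of Candidates}

Under (C1), bounded-rank layers with constant bias can have an average with vanishing bias only if $N\to\infty$. We determine the required growth in the following class.
\begin{itemize}
\item[(C4)] The law $\mu$ has compact support. The triples $(\alpha_i,U_i,\zeta_i)$ are i.i.d., where $\zeta_i$ is any additional node variable. The parameter $\alpha_i$ is independent of $(U_i,\zeta_i)$ and has a density bounded away from zero on some interval. For $i\neq j$,
\[
\Theta_{r,ij}=\theta_r\{(x_i,\zeta_i),(x_j,\zeta_j)\},
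\]
where $\theta_r$ is a nonrandom measurable symmetric function. With its other arguments fixed, $\theta_r$ is affine in $\alpha_i$ with slope in $[-L,L]$, for a constant $L\ge2$. The $\theta_r$ and the $\zeta_i$ may depend on $n$.
\end{itemize}

\begin{rem}
Condition (C4) allows shared latent positions with independent degree parameters and layer-specific connection matrices. It also allows layers whose node parameters are bounded linear images of $x_i$ plus bounded independent noise.
\end{rem}

\begin{thm}\label{t4}
Assume (C4), and let $B$ be an almost sure bound on $|\Theta_{ij}|$.

\emph{(i)} For every $\varepsilon>0$ and $\kappa\in(0,1/4)$ there is $c>0$ such that, if $N\le c\log n$, then with high probability every $w\in\mathcal W$ with $\sum_rw_r\Delta_r^2\ge\varepsilon$ has $h(w)\ge n^{-\kappa}$.

\emph{(ii)} The layers
\[
\Theta_{r,ij}=2\Theta_{ij}+2\log\tan\frac{(2r-1)\pi}{4N},\qquad r\in[N],
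\]
have latent dimension $d$ and satisfy (C4). With high probability, all their biases exceed a positive constant independent of $N$, while
\[
h(1/N,\dots,1/N)\le\tfrac12\{\tanh(B/2)\}^{2N-1}.
\]
\end{thm}

\begin{rem}
Fix a sufficiently small $\Delta>0$. Within the class (C4), the least number of layers with biases at least $\Delta$ whose average can have bias $O(n^{-1/2})$ is therefore of order $\log n$. The intercepts in part (ii) are then $O(\log\log n)$.
\end{rem}

\section{Examples}\label{examples}

\noindent\textbf{Example 1 (opposite shifts).} Under (C1), binary layers with parameters $\Theta+5$ and $\Theta-5$ have no average with vanishing bias. By Theorem~\ref{t1}(i), adding any fixed number of bounded-rank layers with constant bias does not change this.

\medskip\noindent\textbf{Example 2 (block models).} If $U_i$ takes finitely many values, \eqref{model} is a logistic degree-corrected block model, and (C1) fails. Exact cancellation is then possible even if the $\alpha_i$ are continuous. It comes from the identity
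\[
\sigma\Big(\log\frac YX\Big)=\frac12\,\sigma\Big(\log\frac{Y+t}{X-t}\Big)+\frac12\,\sigma\Big(\log\frac{Y-t}{X+t}\Big),\qquad 0<t<\min(X,Y).
\]

\medskip\noindent\textbf{Example 3 (spare dimensions).} Change only the first row and column of $\Theta$, so that $P_{1j}$ becomes $P_{1j}\pm P_{1j}(1-P_{1j})/2$ for $j\neq1$. These are bounded perturbations of rank at most two, and they cancel exactly on $n-1$ pairs. Thus the count $Cn$ in Theorem~\ref{t1} has the right order, and \eqref{quadratic} fails if rank $d+4$ is allowed.

\medskip\noindent\textbf{Example 4 (signed weights).} The identity $\sigma(\Theta)=2\sigma(0)-\sigma(-\Theta)$ has weights summing to one. Nonnegativity of the weights is therefore needed in all our lower bounds.

\section{Discussion and Conclusions}\label{discussion}

For dense logistic targets satisfying (C1), a fixed collection of bounded-rank layers cannot be averaged into a consistent predictor unless one of them is already consistent. Averaging can still reduce variance and reduce a bias without removing it. Under the assumptions of Theorem~\ref{t2}, it can square a small bias and can do no better.

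The constants in Theorems~\ref{t1}--\ref{t3} come from compactness arguments and are not explicit. In particular, we do not know whether the logarithmic lower bound of Theorem~\ref{t4} extends to arbitrary bounded-rank layers under (C1). We also do not treat sparse networks. There the link is nearly exponential, and the exponential link allows intercept shifts to cancel exactly.

\appendix
\section*{Supplementary Material}

\section{Preliminaries}

We use two published results. Real numbers are \emph{independent modulo} a field $\F$ if no nontrivial rational linear combination of them lies in $\F$.

\begin{fact}[Ax, 1971; Kirby, 2010]\label{ax}
There is a countable subfield $\F\subset\R$, closed under $\exp$, such that whenever $z_1,\dots,z_m\in\R$ are independent modulo $\F$,
\[
\td_\F\F(z_1,\dots,z_m,e^{z_1},\dots,e^{z_m})\ge m .
\]
\end{fact}

Here $\td$ is the transcendence degree. This is Kirby's Theorem 1.2, Lemma 3.3 and Remark 3.4, with $\F$ the exponential algebraic closure of the empty set in $\R$. It does not rely on Schanuel's conjecture.

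\begin{fact}[Levin, 1980, Chapter I, Theorem 11]\label{levin}
Let $\Phi$ be holomorphic on $|t|\le2e\rho$, with $\Phi(0)=1$ and $|\Phi|\le M$, and let $0<\eta\le3e/2$. In $|t|\le\rho$, outside a family of discs whose radii sum to at most $4\eta\rho$,
\[
\log|\Phi(t)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log M .
\]
\end{fact}

The poles of $\sigma$ are the odd multiples of $\ii\pi$. They are simple, with residue one. The next lemma is a version of the classical pole argument.

\begin{lem}\label{onevar}
Let $F,Q$ be polynomials and let $\lambda_r\ge0$ be finitely many numbers. Let each $g_r$ be a constant in $[0,1]$ or a function $\sigma(a_rt+b_r)$ with $a_r,b_r\in\R$. If
\[
\sum_r\lambda_r\{g_r(t)-\sigma(t)\}+F(t)\sigma'(t)+Q(t)\sigma''(t)=0\qquad(t\in\R),
\]
then $F=Q=0$, and $g_r=\sigma$ whenever $\lambda_r>0$.
\end{lem}

\begin{proof}
The identity extends meromorphically. Only the last term can have a triple pole, so $Q$ vanishes at every pole of $\sigma$, and $Q=0$. Double poles then give $F=0$.

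If some $\lambda_r$ is positive, discard the zero ones and normalize, so that $\sigma=\sum_r\lambda_rg_r$ with $\sum_r\lambda_r=1$. Each $g_r$ must tend to $0$ at $-\infty$ and to $1$ at $+\infty$, so it is nonconstant and $a_r>0$. Since $\lambda_rg_r\le\sigma$, letting $t\to-\infty$ gives $a_r\ge1$. The residue of $g_r$ at $\ii\pi$ is $0$ or $1/a_r$, hence at most one. These residues average to one, so each equals one. This forces $a_r=1$ and $b_r=0$.
\end{proof}

\section{Proof of Theorem~\ref{t1}}

The main step is a deterministic statement about a single finite matrix.

\begin{lem}\label{finite}
Let $\Theta$ be a symmetric $k\times k$ matrix of rank at most $q$ whose entries $\Theta_{ij}$, $i<j$, are independent modulo $\F$. Put $\tau=2kq(N+1)+N$. There is $c>0$ such that, for all symmetric $k\times k$ matrices $\Theta_1,\dots,\Theta_N$ of rank at most $q$ and all $w\in\mathcal W$,
\[
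\#\{i<j:|D_{ij}|<cS_{ij}\}\le(N+1)\tau .
\]
\end{lem}

\begin{proof}
Suppose not. Then there are a sequence of candidates and weights, and a fixed set $\mathcal E$ of $(N+1)\tau+1$ pairs, such that $S_e>0$ and $D_e/S_e\to0$ for every $e\in\mathcal E$. We pass to subsequences freely.

\emph{Step 1: a limiting relation at each pair.} We may assume that $\Theta_{r,e}\to t_{re}\in[-\infty,\infty]$. Call $r$ \emph{near} at $e$ if $t_{re}=\Theta_e$, and \emph{far} otherwise. Put $E_{r,e}=\Theta_{r,e}-\Theta_e$ and
\[
s_e=\sum_{\rm near}w_rE_{r,e}^2+\sum_{\rm far}w_r .
\]
Then $s_e\ge S_e>0$, so $D_e/s_e\to0$. By Taylor's theorem,
\[
D_e=\sum_{\rm far}w_r(P_{r,e}-P_e)+\sigma'(\Theta_e)\sum_{\rm near}w_rE_{r,e}+\tfrac12\sigma''(\Theta_e)\sum_{\rm near}w_rE_{r,e}^2+o(s_e).
\]
As $\sigma'(\Theta_e)>0$, the second sum is $O(s_e)$. We may therefore assume that
\[
\frac{w_r}{s_e}\to\lambda_{re}\ \ (r\text{ far}),\qquad
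\frac1{s_e}\sum_{\rm near}w_rE_{r,e}\to F_e,\qquad
\frac1{s_e}\sum_{\rm near}w_rE_{r,e}^2\to Q_e .
\]
These limits are finite, they satisfy $Q_e+\sum_{\rm far}\lambda_{re}=1$, and
\begin{equation}\label{limit}
\sum_{\rm far}\lambda_{re}\{\sigma(t_{re})-\sigma(\Theta_e)\}+F_e\sigma'(\Theta_e)+\tfrac12Q_e\sigma''(\Theta_e)=0 ,
\end{equation}
where $\sigma(-\infty)=0$ and $\sigma(\infty)=1$.

\emph{Step 2: the limits have small transcendence degree.} Let $\KK$ be the field generated over $\F$ by all $\Theta_e$, $\lambda_{re}$, $F_e$, $Q_e$ and all finite $t_{re}$, for $e\in\mathcal E$. Write each of the $N+1$ matrices as the product of a $k\times q$ and a $q\times k$ matrix. The entries of these factors, together with the weights, are $\tau$ variables. Each generator of $\KK$ is the limit, along our sequence, of a fixed rational function of these variables with rational coefficients. Any $\tau+1$ such functions satisfy a nonzero polynomial relation over $\mathbb Q$, and the relation passes to the limit. Hence $\td_\F\KK\le\tau$.

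\emph{Step 3: a pair with algebraically free exponentials.} We construct rational vector spaces $\F=V_0\subset V_1\subset\dots\subset V_{\tau+1}\subset\KK$. Given $V_{l-1}$, choose $e_l\in\mathcal E$ with $\Theta_{e_l}\notin V_{l-1}$. Let $V_l$ be spanned by $V_{l-1}$, $\Theta_{e_l}$ and the finite $t_{re_l}$. The choice is possible because the $\Theta_e$ are independent modulo $\F$ and
\[
\dim(V_{l-1}/\F)\le(N+1)(l-1)<|\mathcal E| .
\]
Choose a set $Z_l\subset V_l$ that contains $\Theta_{e_l}$ and represents a basis of $V_l/V_{l-1}$.

Put $\KK_0=\KK$ and $\KK_l=\KK_{l-1}(\exp z:z\in Z_l)$. The union of the $Z_l$ is independent modulo $\F$. By Fact~\ref{ax} and Step 2,
\[
\sum_{l=1}^{\tau+1}\td_{\KK_{l-1}}\KK_l=\td_\KK\KK_{\tau+1}\ge\sum_{l=1}^{\tau+1}|Z_l|-\tau .
\]
The $l$th term on the left is at most $|Z_l|$, so it equals $|Z_l|$ for some $l$. Fix this $l$ and write $e=e_l$. The numbers $\exp z$, $z\in Z_l$, are algebraically independent over $\KK_{l-1}$. They are therefore algebraically independent over the field $\mathbb L$ of real numbers algebraic over $\KK_{l-1}$. Note that $\exp v\in\mathbb L$ for every $v\in V_{l-1}$.

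\emph{Step 4: the relation becomes an identity.} Each finite $t_{re}$ is an element of $V_{l-1}$ plus a rational combination of $Z_l$. Let $m$ be a common denominator of these combinations, and put $y_z=\exp(z/m)$ for $z\in Z_l$. Then $\exp t_{re}$ is a positive element of $\mathbb L$ times a Laurent monomial in the $y_z$. Since $\sigma'$ and $\sigma''$ are polynomials in $\sigma$, the left side of \eqref{limit} is the value at $(y_z)$ of a rational function over $\mathbb L$. The $y_z$ are algebraically independent over $\mathbb L$, so this rational function is zero. Its denominators are positive at positive arguments.

Replace $y_{\Theta_e}$ by $\exp(t/m)$ and keep the other $y_z$. For all real $t$ we obtain
\[
\sum_{\rm far}\lambda_{re}\{g_r(t)-\sigma(t)\}+F_e\sigma'(t)+\tfrac12Q_e\sigma''(t)=0,
\]
where the $g_r$ are as in Lemma~\ref{onevar} and $g_r(\Theta_e)=\sigma(t_{re})\neq\sigma(\Theta_e)$. That lemma gives $Q_e=0$ and $\lambda_{re}=0$ for every far $r$. This contradicts $Q_e+\sum_{\rm far}\lambda_{re}=1$.
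\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(i)]
We may assume $q\ge d+2$. We first show that, for every $k$, the entries $\Theta_{ij}$ with $i<j\le k$ are almost surely independent modulo $\F$. Since $\F$ and $\mathbb Q$ are countable, it suffices to show that a nontrivial combination $\sum m_{ij}\Theta_{ij}$ has no atom.

Suppose that it has one, and that $m_{12}\ne0$. For some fixed values of $x_3,\dots,x_k$, the combination is constant on a set $\mathcal A$ of pairs $(x_1,x_2)$ of probability $a>0$. Let $x_1',x_2'$ be independent copies. By two applications of the Cauchy--Schwarz inequality, the four pairs $(x_1,x_2)$, $(x_1',x_2)$, $(x_1,x_2')$, $(x_1',x_2')$ all lie in $\mathcal A$ with probability at least $a^4$. On this event, the alternating sum of the four values gives $m_{12}(U_1-U_1')^\top\Lambda(U_2-U_2')=0$. This contradicts (C1).

Lemma~\ref{finite} with $k=n$ now proves the last assertion of part (i).

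For \eqref{pointwise}, fix $k$ so large that $(N+1)\tau\le\frac\varepsilon2\binom k2$. Call a set of $k$ nodes \emph{regular} if its principal submatrix of $\Theta$ satisfies the conclusion of Lemma~\ref{finite} with constant $c$. This is a closed, hence measurable, condition on that submatrix alone. For small enough $c$, its probability exceeds $1-\varepsilon/2$. By the law of large numbers for U-statistics, with high probability at least a fraction $1-\varepsilon/2$ of all $k$-sets are regular.

On this event, take any candidates and weights. Their principal submatrices have rank at most $q$. The fraction of pairs with $|D_{ij}|<cS_{ij}$ is the average of the corresponding fractions within $k$-sets, so it is at most $\varepsilon/2+\varepsilon/2$. Finally, $S_{ij}\le1$ gives $\langle S\rangle\le\varepsilon+\langle|D|\rangle/c\le\varepsilon+h(w)/c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(ii)]
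Choose $u_0,v_0$ with $\PP\{(U_1-u_0)^\top\Lambda(U_2-v_0)=0\}>0$. Call a linear subspace $H$ \emph{heavy} if $\PP(U_2-v_0\in H)>0$. Distinct minimal heavy subspaces have an intersection that is not heavy, so there are only countably many of them. With positive probability, the orthogonal complement of $\Lambda(U_1-u_0)$ is heavy and thus contains a minimal heavy subspace. Hence there is a heavy $H$ with $\PP\{\Lambda(U_1-u_0)\perp H\}>0$.

If $\Lambda(U_i-u_0)\perp H$ and $U_j\in v_0+H$, then $\Theta_{ij}=\log(Y_j/X_i)$, where
\[
\log X_i=-\alpha_i-U_i^\top\Lambda v_0,\qquad \log Y_j=\alpha_j+u_0^\top\Lambda(U_j-v_0).
\]
For small constants $t,c'>0$, with high probability there are disjoint sets $I$ and $J$ of nodes of these two kinds, each of size at least $c'n$, on which $X_i,Y_j\in[2t,1/t]$.

For $i\in I$ and $j\in J$, add $\log(1\pm t/Y_j)-\log(1\mp t/X_i)$ to $\Theta_{ij}$ and $\Theta_{ji}$. Each choice of sign gives a symmetric perturbation of rank at most four, which can be absorbed in four additional latent dimensions. The new probabilities on $I\times J$ are $(Y_j\pm t)/(X_i+Y_j)$. They average to $P_{ij}$ and differ from it by at least $t^2/2$. All other pairs are unchanged.
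\end{proof}

\section{Proof of Theorem~\ref{t2}}

Put $p=d+2$ and $z_i=(1,\alpha_i,U_i^\top)^\top$. Then $\Theta_{ij}=z_i^\top\Gamma z_j$, where $\Gamma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\oplus\Lambda$ is invertible. Let $\mathcal Z$ be the support of $z_1$. We first prove an inverse bound of the usual regression type, in which all components share the covariate $z$.

\begin{lem}\label{row}
Assume (C2) and fix $B'$. For $f\in\Gamma\mathcal Z$, $\|f_r\|\le B'$ and $w\in\mathcal W$, put
\[
G(z)=\sum_rw_r\sigma(f_r^\top z)-\sigma(f^\top z).
\]
There are $c_0,\varepsilon_0>0$ such that, with high probability, all such $G$ and all $T\subset[n]$ with $|T|\ge(1-\varepsilon_0)n$ satisfy
\[
\frac1n\sum_{j\in T}|G(z_j)|\ge c_0\sum_rw_r\|f_r-f\|^2 .
\]
\end{lem}

\begin{proof}
Let $s=\sum_rw_r\|f_r-f\|^2+\|\sum_rw_r(f_r-f)\|$, and assume $s>0$. Taylor's formula with integral remainder shows that the functions $G/s$ are uniformly bounded and uniformly Lipschitz on $\mathcal Z$. We claim that $\inf\E|G(z_1)/s|>0$.

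Otherwise, take a sequence along which this expectation tends to zero and $f$ and the $f_r$ converge. Call $r$ near if $f_r-f\to0$, and far otherwise. Along a subsequence, the bounded quantities
\[
\frac{w_r}s\ \ (r\text{ far}),\qquad \frac1s\sum_{\rm near}w_r(f_r-f),\qquad \frac1s\sum_{\rm near}w_r(f_r-f)(f_r-f)^\top
\]
converge to $\lambda_r$, $F$ and $Q$. By the definition of $s$, these limits are not all zero. With $f$ and $f_r$ now denoting their limits,
\[
\sum_{\rm far}\lambda_r\{\sigma(f_r^\top z)-\sigma(f^\top z)\}+(F^\top z)\,\sigma'(f^\top z)+\tfrac12(z^\top Qz)\,\sigma''(f^\top z)=0
\]
for $\mu$-almost every $z=(1,\alpha,U^\top)^\top$. Since $\mu$ has a density, analyticity extends this to all $(\alpha,U)$.

The coefficient of $\alpha$ in $f^\top z$ is one. For fixed $U$, we can therefore apply Lemma~\ref{onevar} in the variable $t=f^\top z$. It gives $F^\top z=z^\top Qz=0$, and $(f_r-f)^\top z=0$ whenever $\lambda_r>0$. These hold for all $z$ with first coordinate one. So $F$, $Q$ and all $\lambda_r$ vanish, a contradiction.

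The functions $G/s$ form a relatively compact subset of $C(\mathcal Z)$, so they obey a uniform law of large numbers. Removing $\varepsilon_0n$ terms changes their empirical absolute means by $O(\varepsilon_0)$. The lemma follows for small $\varepsilon_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Enlarge $B$ so that it also bounds the entries of $\Theta$. For a $p$-set $I$ of nodes, let $Z_I$ have rows $z_i^\top$, $i\in I$. This matrix is almost surely invertible. Hence there is $\kappa_0>0$ such that, with high probability, at least $90\%$ of all $p$-sets are \emph{well conditioned}, meaning that $Z_I$ has least singular value at least $\kappa_0$. For two such sets, $\Theta_{IJ}=Z_I\Gamma Z_J^\top$ has least singular value at least a constant $2\kappa_1>0$.

Let $B'$ be a deterministic bound on $\|v^\top M^{-1}Z_I\Gamma\|$ over $v\in[-B,B]^p$ and matrices $M$ with least singular value at least $\kappa_1$. Take $\varepsilon_0$ from Lemma~\ref{row}, and choose $\varepsilon$ with $(p^2+4p/\varepsilon_0)\varepsilon<1/10$. We work on the event above and on the events of Lemma~\ref{row} and of Theorem~\ref{t1}(i) with this $\varepsilon$.

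Fix candidates and weights, and write $h=h(w)$ and $E_r=\Theta_r-\Theta$. Call a pair \emph{good} if $|D_{ij}|\ge cS_{ij}$. Boundedness gives $\sum_rw_rE_{r,ij}^2\lesssim S_{ij}$. Together with Taylor's theorem, this shows that on good pairs
\[
m_{ij}:=\sum_rw_rE_{r,ij}^2+\Big|\sum_rw_rE_{r,ij}\Big|\lesssim|D_{ij}| .
\]

\emph{Step 1: choosing reference nodes.} Draw disjoint $p$-sets $I,J$ uniformly. Let $T$ consist of the remaining nodes that form good pairs with every node of $I\cup J$. Both sets are well conditioned with probability at least $0.8$. Some pair in $I\times J$ fails to be good with probability at most $p^2\varepsilon$. More than $\varepsilon_0n/2$ nodes lie outside $I\cup J\cup T$ with probability at most $4p\varepsilon/\varepsilon_0$. Also, since $\langle|D|\rangle\le h$, Markov's inequality gives, with probability at least $0.9$,
\[
\sum_{i\in I,\,j\in J}|D_{ij}|+\frac1n\sum_{i\in I\cup J}\sum_{j\ne i}|D_{ij}|\le10(p^2+2p)h .
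\]
We can thus fix well-conditioned $I,J$ with $|T|\ge(1-\varepsilon_0/2)n-2p$ and
\begin{equation}\label{anchors}
\sum_rw_r\|E_{r,IJ}\|^2+\frac1n\sum_{i\in I\cup J}\sum_{j\in T}m_{ij}\lesssim h .
\end{equation}

The candidates with $\|E_{r,IJ}\|>\kappa_1$ have total weight $O(h)$. Replace each of them by $\Theta$, keeping the number $h$ unchanged. This changes every $D_{ij}$, $S_{ij}$ and $m_{ij}$ by $O(h)$. So \eqref{anchors} and $\langle|D|\rangle\lesssim h$ still hold, and it suffices to prove $\langle S\rangle\lesssim h$ for the new candidates. Every $\Theta_{r,IJ}$ now has least singular value at least $\kappa_1$.

\emph{Step 2: reduction to shared covariates.} Since $\Theta_r$ has rank at most $p$,
\begin{equation}\label{skeleton}
\Theta_{r,ij}=\Theta_{r,iJ}\,\Theta_{r,IJ}^{-1}\,\Theta_{r,Ij}\qquad(i,j\in[n]),
\end{equation}
and the same holds for $\Theta$. Define
\[
f_{ri}^\top=\Theta_{r,iJ}\Theta_{r,IJ}^{-1}Z_I\Gamma,\qquad f_i=\Gamma z_i,\qquad \delta_{rj}=(Z_I\Gamma)^{-1}E_{r,Ij}.
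\]
Then $\Theta_{r,ij}=f_{ri}^\top(z_j+\delta_{rj})$ and $\|f_{ri}\|\le B'$. Put
\[
a_i=\sum_rw_r\|f_{ri}-f_i\|^2,\qquad b_j=\sum_rw_r\|\delta_{rj}\|^2+\Big\|\sum_rw_r\delta_{rj}\Big\| .
\]
By \eqref{anchors}, $n^{-1}\sum_{j\in T}b_j\lesssim h$. Taylor's theorem gives
\[
P_{r,ij}=\sigma(f_{ri}^\top z_j)+\sigma'(f_i^\top z_j)f_i^\top\delta_{rj}+O\big(\|f_{ri}-f_i\|\|\delta_{rj}\|+\|\delta_{rj}\|^2\big).
\]
Let $G_i$ be the function in Lemma~\ref{row} formed from $f_i$ and the $f_{ri}$. Averaging over $r$ yields $|D_{ij}-G_i(z_j)|\lesssim b_j+\sqrt{a_ib_j}$. For large $n$, that lemma applies to $T\setminus\{i\}$, and the Cauchy--Schwarz inequality gives
\[
a_i\lesssim\frac1n\sum_{j\ne i}|D_{ij}|+h+\sqrt{a_ih}\qquad\text{for every }i .
\]
Absorbing the last term and averaging over $i$, we obtain $n^{-1}\sum_ia_i\lesssim h$.

\emph{Step 3: all pairs.} The definition of $f_{ri}$ implies $\|E_{r,iJ}\|\lesssim\|f_{ri}-f_i\|+\|E_{r,IJ}\|$. Therefore $n^{-1}\sum_i\sum_rw_r\|E_{r,iJ}\|^2\lesssim h$. The matrices are symmetric and \eqref{anchors} is symmetric in $I$ and $J$, so the same bound holds with $I$ in place of $J$. By \eqref{skeleton},
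\[
|E_{r,ij}|\lesssim\|E_{r,iJ}\|+\|E_{r,IJ}\|+\|E_{r,Ij}\| .
\]
Squaring and averaging proves \eqref{quadratic}.

For sharpness, note that $\sigma'$ is bounded above and away from zero on $[-B-1,B+1]$, and that $|\sigma(\theta+t)+\sigma(\theta-t)-2\sigma(\theta)|\le t^2\sup|\sigma''|$.
\end{proof}

\section{Proof of Theorem~\ref{t3}}

We first use a standard projection argument for least squares aggregation to show that
\begin{equation}\label{oracle}
h(\widehat w)\le\min_wh(w)+O_P(\psi_n^{1/2}).
\end{equation}
Condition on $\Theta,\Theta_1,\dots,\Theta_N$, and index vectors by the observed target pairs. Let $\epsilon=A-P$. Let $v_r$ equal $\widehat P_r^{(-k)}-P$ on fold $k$, and put $v(w)=\sum_rw_rv_r$. The cross-validation criterion is $\|\epsilon-v(w)\|^2$.

Let $\Pi$ be the orthogonal projection onto the span of the restrictions of the $v_r$ to single folds. It is block diagonal. Given the observation pattern and the folds, its $k$th block has rank at most $N$ and is independent of the noise on fold $k$. Hence $\E\|\Pi\epsilon\|^2\le KN/4$. Every $v(w)$ lies in the range of $\Pi$, so $\widehat w$ also minimizes $\|\Pi\epsilon-v(w)\|$. It follows that
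\[
\|v(\widehat w)\|\le\min_w\|v(w)\|+2\|\Pi\epsilon\| .
\]

Let $D^{\rm obs}(w)$ be the restriction of $D$ to the observed pairs. By (C3), $\sup_w\|v(w)-D^{\rm obs}(w)\|=O_P(n\psi_n^{1/2})$. Chebyshev's inequality, applied to the $N^2$ coefficients of the quadratic form, gives
\[
\sup_w\Big|\|D^{\rm obs}(w)\|^2-\pi_0\tbinom n2h(w)^2\Big|=O_P(n).
\]
Since $\psi_n\ge1/n$, these bounds prove \eqref{oracle}. The last display also shows that measuring bias only on the observed pairs, as Qiu and Zhang (2025) do, changes its normalized value by $O_P(n^{-1/2})$.

Part (ii) follows from \eqref{oracle} and \eqref{quadratic}. For part (i), (C3) shows that $\widehat P$ is consistent exactly when $h(\widehat w)\to0$ in probability. If $\min_r\Delta_r\to0$, this follows from \eqref{oracle}. Conversely, if $h(\widehat w)\to0$, Theorem~\ref{t1}(i) with arbitrary $\varepsilon$ gives $\min_r\Delta_r^2\le\sum_r\widehat w_r\Delta_r^2\to0$ in probability.\qed

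\section{Proof of Theorem~\ref{t4}}

\begin{lem}\label{expo}
Fix $B,\ell,\varepsilon>0$ and $L\ge2$. There is $C>0$ with the following property. Let $N\ge1$, $w\in\mathcal W$, $a_r\in[-L,L]$ and $b_r\in\R$, and put $f(t)=\sum_rw_r\sigma(a_rt+b_r)-\sigma(t)$. If $\|f\|_{L^2(I)}\le e^{-CN}$ for an interval $I\subset[-B,B]$ of length $\ell$, then
\[
\sum_rw_r\sup_{|t|\le B}\{\sigma(a_rt+b_r)-\sigma(t)\}^2\le\varepsilon .
\]
\end{lem}

\begin{proof}
Fix $\varrho\in(0,1/L]$ with $4\varrho+4\varrho^2(B+1)^2\le\varepsilon$. Put $(a_0,b_0)=(1,0)$ and
\[
\Phi(t)=\prod_{r=0}^N\frac{1+e^{a_rt+b_r}}{1+e^{b_r}} .
\]
Both $\Phi$ and $\Phi f$ are entire and bounded in modulus by $2e^{L(N+1)|t|}$, and $\Phi(0)=1$.

Write $\delta=\|f\|_{L^2(I)}\le1$. On the real line, $f$ is bounded by one and is $L$-Lipschitz, so $\sup_I|f|\lesssim\delta^{2/3}$. Apply the two-constants theorem to $\Phi f$ in the disc $|t|<B+6$ slit along $I$. It gives constants $C_1,\gamma>0$ with
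\[
|\Phi(t)f(t)|\le e^{C_1N}\delta^\gamma\qquad(|t-\ii\pi|\le1).
\]
The constants are uniform in $I$, because every such $I$ contains one of finitely many fixed intervals.

Next apply Fact~\ref{levin} with $\rho=5$ and $\eta=\varrho/200$. The exceptional discs have total diameter at most $\varrho/5$. Hence some circle centered at $\ii\pi$, with radius in $[\varrho/2,\varrho]$, avoids them. On this circle $|\Phi|\ge e^{-C_2N}$. With $C=(C_1+C_2)/\gamma$, we have $|f|\le1$ there. The sum of the residues of $f$ inside the circle therefore has modulus at most $\varrho$.

If $a_r\ne0$, the poles of $\sigma(a_rt+b_r)$ are $(\ii\pi m-b_r)/a_r$ with $m$ odd, and each has residue $1/a_r$. Their spacing is at least $2\pi/L$, so at most one lies inside the circle. If one does, then $|m/a_r-1|<\varrho$ and $|b_r/a_r|<\varrho$. For $m\ne1$, this gives $1/a_r\le1/2$. For $m=1$, it gives $1/a_r\le1+\varrho$, $|a_r-1|\le2\varrho$ and $|b_r|\le2\varrho$.

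Let $W$ be the total weight of the candidates that have a pole inside with $m=1$. The term $-\sigma$ contributes residue $-1$, so
\[
1-\varrho\le(1+\varrho)W+(1-W)/2 .
\]
Thus $1-W\le4\varrho$, and the sum in the lemma is at most $4\varrho+4\varrho^2(B+1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}(i)]
Fix a nonrandom $w$, and condition on all variables of nodes $1$ and $2$ except $\alpha_1$. Then $t=\Theta_{12}$ is $\alpha_1$ plus a constant. Its conditional density is at least a constant $c_1>0$ on an interval $I\subset[-B,B]$ of fixed length. By (C4), $D_{12}=f(t)$ for a function $f$ as in Lemma~\ref{expo}.

Apply that lemma with $\varepsilon/4$. Whenever $\|f\|_{L^2(I)}\le e^{-CN}$, we have $S_{12}\le\varepsilon/4$. Since $S_{12}\le1$, the inequality $\E S_{12}\ge\varepsilon/2$ forces $\|f\|_{L^2(I)}>e^{-CN}$ with probability at least $\varepsilon/4$. Hence, for every $w$,
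\[
\E S_{12}\ge\varepsilon/2\quad\Longrightarrow\quad\E D_{12}^2\ge\tfrac14c_1\varepsilon\,e^{-2CN}.
\]

Both $\langle S\rangle$ and $h(w)^2$ are convex combinations of the $N^2$ averages $\langle(P_r-P)(P_s-P)\rangle$, with products taken entrywise. These are bounded U-statistics with variance $O(1/n)$. So $\langle S\rangle$ and $h(w)^2$ differ from their expectations by $O_P(N/\sqrt n)$, uniformly in $w$. Take $c=\kappa/(2C)$. For $N\le c\log n$, we have $e^{-2CN}\ge n^{-\kappa}$, which dominates both $N/\sqrt n$ and $n^{-2\kappa}$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}(ii)]
We use a Gauss--Chebyshev identity of the kind familiar from rational approximation of the sign function (Kenney and Laub, 1994). Put $s=\tanh(\theta/2)$, $\varphi_r=(2r-1)\pi/(2N)$ and $b_r=2\log\tan(\varphi_r/2)$. For $s\ne0$, substituting $e^\theta=(1+s)/(1-s)$ gives
\[
\sigma(2\theta+b_r)=\frac{(1+s)^2(1-\cos\varphi_r)}{2(1-2s\cos\varphi_r+s^2)}
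=\frac{(1+s)^2}{4s}-\frac{1-s^2}{4s}\Big(1+2\sum_{m\ge1}s^m\cos m\varphi_r\Big).
\]
The average of $\cos m\varphi_r$ over $r$ is $(-1)^l$ if $m=2Nl$, and zero otherwise. Since $\sigma(\theta)=(1+s)/2$,
\[
\frac1N\sum_{r=1}^N\sigma(2\theta+b_r)-\sigma(\theta)=\frac{(1-s^2)\,s^{2N-1}}{2(1+s^{2N})}.
\]
By continuity this also holds at $s=0$. The bound on $h$ follows.

Layer $r$ has the form \eqref{model} with parameters $(2\alpha_i+b_r/2,\,U_i,\,2\Lambda)$, and its slope in $\alpha_i$ is two. Finally, $b\mapsto\E\{\sigma(2\Theta_{12}+b)-\sigma(\Theta_{12})\}^2$ is continuous on $[-\infty,\infty]$, and it is positive because $\Theta_{12}$ is not constant. The integrands form a compact subset of $C[-B,B]$, so their averages over pairs converge uniformly in $b$, in probability. All the $\Delta_r$ therefore exceed a positive constant with high probability.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

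Albertini, F., Sontag, E. D. and Maillot, V. (1993). Uniqueness of weights for neural networks. In \emph{Artificial Neural Networks for Speech and Vision}. Chapman and Hall.

Ax, J. (1971). On Schanuel's conjectures. \emph{Annals of Mathematics} 93, 252--268.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Annals of Statistics} 23, 221--233.

Do, D., Do, L. and Nguyen, X. (2025). Strong identifiability and parameter learning in regression with heterogeneous response. \emph{Electronic Journal of Statistics} 19.

Fefferman, C. (1994). Reconstructing a neural net from its output. \emph{Revista Matem\'atica Iberoamericana} 10, 507--555.

Hoff, P. D., Raftery, A. E. and Handcock, M. S. (2002). Latent space approaches to social network analysis. \emph{Journal of the American Statistical Association} 97, 1090--1098.

Hu, X. and Zhang, X. (2023). Optimal parameter-transfer learning by semiparametric model averaging. \emph{Journal of Machine Learning Research} 24.

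Kenney, C. S. and Laub, A. J. (1994). A hyperbolic tangent identity and the geometry of Pad\'e sign function iterations. \emph{Numerical Algorithms} 7, 111--128.

Kirby, J. (2010). Exponential algebraicity in exponential fields. \emph{Bulletin of the London Mathematical Society} 42, 879--890. arXiv:0810.4285.

Levin, B. Ja. (1980). \emph{Distribution of Zeros of Entire Functions}, revised edition. American Mathematical Society.

Li, M., Zhang, P. and Bing, X. (2026). Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.

Li, T. and Le, C. M. (2024). Network estimation by mixing: Adaptivity and more. \emph{Journal of the American Statistical Association} 119.

Ma, Z., Ma, Z. and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates. \emph{Journal of Machine Learning Research} 21.

Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. \emph{Annals of Statistics} 41, 370--400.

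Qiu, Y. and Zhang, X. (2025). A transfer learning framework for multilayer networks via model averaging. arXiv:2506.12455.

Sussmann, H. J. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks} 5, 589--593.

Zhang, X., Xue, S. and Zhu, J. (2020). A flexible latent space model for multilayer networks. In \emph{Proceedings of the 37th International Conference on Machine Learning}.

Zhang, X., Zhang, X., Loh, P.-L. and Liang, Y. (2022). On the identifiability of mixtures of ranking models. arXiv:2201.13132.

\endgroup
\end{document}
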